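# Certificates Cost Depth: Optimal Robust Memorization with Spectrally Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to certify a network against $\ell_2$ perturbations is to bound the spectral norm of every layer. Such networks were recently shown to be universal, but the cost of certifying a dataset with them has remained open. We determine its worst case. Take $n$ separated, labeled points in $\mathbb R^d$, and ask for a fraction $\rho\le1-\varepsilon$ of the radius that their separation permits. We show that (i) the required depth is $n^{\Theta(\rho^2)}$ up to polylogarithmic factors, even at unlimited width; (ii) the depth lower bound also holds for MaxMin, convex potential and sandwich layers; and (iii) for $\rho\ge n^{-1/2}$, the required number of nonzero weights is $\widetilde\Theta(n+\rho^2nd)$. Certified networks therefore attain the parameter count of the universal law of robustness on every separated dataset. However, they can need depth $e^{\Omega(d)}$ on data that one uncertified hidden layer classifies robustly.

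## 1 Introduction

If every weight matrix of a ReLU network has spectral norm at most one, then the network is 1-Lipschitz, and its margin at an input is a certified radius of robustness (Cissé et al., 2017; Tsuzuku et al., 2018). When opposite labels are far apart, some 1-Lipschitz *function* has a large margin. Huster et al. (2018) and Anil et al. (2019) questioned whether layerwise constraints allow a *network* to express such functions.

Recent universality theorems answer this qualitatively (Goujon, 2026; Murari et al., 2026). They do not say what it costs to certify $n$ given points, since uniform approximation of all Lipschitz functions has cost exponential in $d$ whatever $n$ is. This leaves three questions: (i) whether width can replace depth, (ii) whether better layers change the answer, and (iii) whether certificates require additional parameters.

Our approach is to track the matrix of squared distances between the hidden representations of the data. A certified layer can only subtract from this matrix. The cost of a task depends on how the total amount to be subtracted decomposes into steps that one layer can take.

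- **Certification needs depth (Section 4.1).** On random points in dimension $O(\log n)$, certifying a fraction $\rho$ of the available radius takes $\Omega(\rho^2n^{c\rho^2})$ layers. This holds at every width and for all 1-Lipschitz activations.

- **A matching construction (Sections 3 and 4.2).** Depth $n^{O(\rho^2)}\operatorname{polylog}n$ suffices for every separated dataset. Between polylogarithmic and linear depth $L$, the best guaranteed fraction is therefore $\Theta(\sqrt{\log L/\log n})$.

- **Certification needs almost no additional weights (Section 5).** We certify every separated dataset with $\widetilde O(n+\rho^2nd)$ nonzero weights, including at radii arbitrarily close to the best possible. This is optimal up to logarithms.

In summary, the price of a layerwise certificate is paid in depth, and we determine that price up to constants in the exponent.

## 2 Preliminaries

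Throughout, $n\ge2$ and logarithms are natural. Norms are Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Model Classes

A **normalized network** of depth $L$ is a map
$$
f(x)=W_{L+1}\,\sigma\big(W_L\cdots\sigma(W_1x+b_1)\cdots+b_L\big)+b_{L+1},\qquad \|W_\ell\|\le1 .
$$
The biases are unrestricted, and $\sigma$ is the coordinatewise ReLU unless stated otherwise. By homogeneity, dividing any ReLU network by its product of spectral norms gives a normalized network.

### 2.2 Formalizing Certified Memorization

**Definition 2.1 (Separated dataset).** A dataset $(x_i,y_i)_{i\le n}$ in $\mathbb R^d\times\{\pm1\}$ is *separated* if $\|x_i\|\le n$ for all $i$, and $\|x_i-x_j\|\ge2$ whenever $y_i\ne y_j$.

Replacing the bound $n$ by a larger polynomial changes only constants. With this scaling, the largest robust radius that can be guaranteed is $1$.

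**Definition 2.2 (Depth and size cost).** A normalized network *certifies radius $\rho$* if $y_if(x_i)\ge\rho$ for all $i$. Let $\mathsf L(n,\rho)$ be the least depth that suffices for every separated dataset of size $n$, in any dimension and at any width. Let $\mathsf W(n,d,\rho)$ be the least number of nonzero weights that suffices for every such dataset in $\mathbb R^d$, at any depth.

**Theorem 2.3 (Information-theoretic lower bound).** For $n^{-1/2}\le\rho\le1$,
$$
\mathsf W(n,d,\rho)\ge c\,\frac{n+\rho^2nd}{\log^2(nd)} .
$$

This is the argument of Bubeck and Sellke (2021), adapted to our model. See Appendix A.2 for the proof.

### 2.3 Related Work

The closest works are Goujon (2026) and Murari et al. (2026), which prove that normalized ReLU networks are dense in the 1-Lipschitz maps. The first does not control network size. The second gives width and depth bounds for uniform approximation. A related preprint studies how depth limits the approximation of the absolute value (arXiv:2612.49038). Our lower bound holds at constant error and is exponential in the dimension.

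Bubeck and Sellke (2021) prove the universal law of robustness, and show by projecting the data that its parameter count is tight for general function classes. Egosi et al. (2025) and Kim et al. (2025) use random projections to build robust ReLU memorizers, without a layerwise certificate. Appendix B credits the techniques that we borrow.

## 3 Networks, Distances, and Factorizations

For a configuration $z=(z_i)_{i\le n}$, write $D(z)_{ij}=\|z_i-z_j\|^2$. We identify a quantity that controls how quickly a network can decrease $D$.

### 3.1 ReLU Layers Subtract Nonnegative Factorizations

Suppose the preactivation of example $i$ is $A_i-B_i$, where $A_i,B_i\ge0$ have disjoint supports. The ReLU returns $A_i$, and
$$
D(A-B)-D(A)=D(B)+2\,(AB^\top+BA^\top). \tag{1}
$$
Here $A$ and $B$ are the matrices with rows $A_i$ and $B_i$. When $B$ is much smaller than $A$, the term $D(B)$ is negligible. The layer then subtracts a product of nonnegative matrices.

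**Definition 3.1 (Nonnegative factorization cost).** For an entrywise nonnegative matrix $R$, let
$$
\|R\|_+=\inf\ \max_i\|A_i\|\cdot\max_j\|B_j\| .
$$
The infimum is over measures $\nu$ and nonnegative functions $A_i,B_j\in L^2(\nu)$ with $R_{ij}=\langle A_i,B_j\rangle$.

### 3.2 Weak Memories Can Be Amplified

> **Key Result: Cheap factorizations give shallow certified networks.**
>
> **Theorem 3.2 (Amplification).** Let $0<s\le1\le\Delta$. Let $u_1,\dots,u_n$ have norms at most $\Delta$ and pairwise distances at least $s$. Suppose that $R=\frac12D(u)-D(v)$ is entrywise nonnegative. Then a normalized network of width $\operatorname{poly}(n)$ and depth at most
> $$C\left(\frac{\Delta\log(2n)}{s}\right)^{C}\big(1+\|R\|_+\big)^2$$
> maps every $u_i$ exactly to $v_i$.

The network first uses a kernel associative memory to recall the factors $(A_i,B_i)$ at small amplitude. It then applies (1) repeatedly, removing a small multiple of $R$ in each layer. See Appendix A.3 for the proof.

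## 4 Depth Analysis of Certified Memorization

### 4.1 Width Cannot Replace Depth

> **Key Result: A constant fraction of the radius requires polynomial depth.**
>
> **Theorem 4.1 (Depth lower bound).** For every $n$ there is a separated dataset in dimension $O(\log n)$ with the following property. Every normalized network of depth $L$ that certifies radius $\rho\in(0,1]$ on it satisfies
> $$L+1\ \ge\ c\,\rho^2\,n^{c\rho^2}.$$
> This holds at every width, even if each neuron has its own 1-Lipschitz activation.

The data are random vertices of a hypercube. On the whole cube, noise sensitivity cannot increase under a 1-Lipschitz map. We truncate noise sensitivity to low degrees and evaluate it on the sample. The resulting potential is small for the inputs and large for the labels, and each layer increases it only slightly. See Appendix A.5 for the proof.

**Remark 4.2 (The obstacle is the certificate).** The hard dataset has the form $x_i=2\bar x_i$, with unit vectors satisfying $\langle\bar x_i,\bar x_j\rangle\le\frac12$ for $i \ne j$. Consider the one-hidden-layer network
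$$
f(x)=\sum_iy_i\,\sigma(\langle x,\bar x_i\rangle-1.8).
$$
It has margin $0.2$. Since $\|\bar x_i+\bar x_j\|\le\sqrt3$, at most one neuron is active at any point of the ball of radius $2.05$. So $f$ is 1-Lipschitz on that ball and has true robust radius at least $0.05$. Certifying this radius layerwise takes depth $n^{\Omega(1)}=e^{\Omega(d)}$.

**Remark 4.3 (Other certified layers).** A MaxMin, convex potential or sandwich layer can be written as one normalized hidden layer with 1-Lipschitz activations. Theorem 4.1 therefore covers these architectures. The reductions are at the end of Appendix A.5.

### 4.2 A Matching Construction

> **Key Result: The certified radius grows as the square root of the logarithm of depth.**
>
> **Theorem 4.4 (Depth law).** For $0<\rho\le1-\varepsilon$,
> $$c\,\rho^2n^{c\rho^2}-1\ \le\ \mathsf L(n,\rho)\ \le\ C_\varepsilon\,(\log 2n)^C\,n^{C\rho^2}.$$
> The upper bound is attained at width $\operatorname{poly}(n)$ for fixed $\varepsilon$.

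Solving for $\rho$ gives the following consequence. For $(\log 2n)^{C}\le L\le n$, the largest radius that depth $L$ certifies on all separated datasets is $\Theta\big(\sqrt{\log L/\log n}\big)$.

For the upper bound, we factor the required change in distances through repeated Gaussian similarity tests. One test confuses two oppositely labeled points with probability $e^{-\Omega(1/\rho^2)}$. So $O(\rho^2\log n)$ tests suffice, and each multiplies the factorization cost by a constant. See Appendix A.6 for the proof.

## 5 Size Analysis of Certified Memorization

### 5.1 Interpolating One Point at a Time

Projection onto a halfspace is 1-Lipschitz and uses one nonlinear neuron. A suitable halfspace moves one example and leaves the others in place. We show that $O_\varepsilon(n)$ such projections approximate any bounded Lipschitz assignment of values to keys.

**Theorem 5.1 (Certified interpolation).** Let $0<\rho,\varepsilon\le1$ and $\Delta\ge2$. Suppose that $x_i\in\mathbb R^d$ and $y_i\in\mathbb R^m$ satisfy
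$$
\|x_i\|\le\Delta,\qquad\|y_i\|\le1,\qquad\|y_i-y_j\|\le\rho\|x_i-x_j\|\qquad(i,j\le n).
$$
Put $k=\lceil\max\{\rho^2\min(d,n),\,C\varepsilon^{-3}\log n\}\rceil$. Then some normalized network satisfies $\|f(x_i)-y_i\|\le\varepsilon$ for all $i$, and has

- width at most $2k+m+2$;
- depth $L=O\big(\varepsilon^{-14}n+\varepsilon^{-1}\log^2(k\Delta)\big)$;
- at most $kd+O\big(L(k+m)\log(k+m)\big)$ nonzero weights.

### 5.2 Optimal Size

> **Key Result: Certified networks attain the law of robustness on all separated data.**
>
> **Corollary 5.2 (Size law).** For all $d$ and all $n^{-1/2}\le\rho\le1-\varepsilon$,
> $$c\,\frac{n+\rho^2nd}{\log^2(nd)}\ \le\ \mathsf W(n,d,\rho)\ \le\ C_\varepsilon\,(n+\rho^2nd)\log^2n .$$

See Appendix A.7 for both proofs.

## 6 Discussion

We determined the worst-case size of a layerwise certificate up to logarithmic factors, and its worst-case depth up to polylogarithmic factors and constants in the exponent. At depth $n^{o(1)}$, no amount of width guarantees a constant fraction of the available radius.

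Our results concern representation of worst-case data, and say nothing about training or test accuracy. Our two upper bounds also use different networks, and we do not know whether one network can achieve both. The sharp constant in the depth exponent and the optimal dependence on $\varepsilon$ remain open.

# Appendix

## A Theory

### A.1 Setup

We use four elementary facts about normalized networks on finite data.

1. A coordinate can pass unchanged through a ReLU layer: add a large bias and subtract it afterwards.
2. If $D(z)=D(z')$, an affine map with linear part of norm at most one sends each $z_i$ to $z_i'$. We may also drop coordinates, append constants, and project onto the span of the data.
3. If $f$ is normalized, so is $x\mapsto af(x/a)$ for $a>0$, with the same weights. If $g$ is also normalized, so is $(f,g)/\sqrt2$.
4. Projection onto a halfspace in $\mathbb R^q$, $q\ge2$, takes two layers and $O(q\log q)$ nonzero weights.

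For the last fact, rotate the normal vector to a coordinate axis, apply a shifted ReLU to that coordinate, and rotate back. Build the rotation from planar rotations along a balanced binary tree. Each row is then supported on a subtree, which gives $O(q\log q)$ nonzero entries.

We also use two standard theorems.

*Concentration on the sphere.* If $F$ is $\Lambda$-Lipschitz on $\mathbb S^{q-1}$, then $\Pr(|F-\mathbb EF|>t)\le2e^{-cqt^2/\Lambda^2}$ and $\Pr(F\ge\operatorname{med}F+t)\le e^{-cqt^2/\Lambda^2}$.

*Richter's theorem (1957).* If $F:\Omega\to\mathbb R^q$ is integrable against a positive measure, then some positive measure with at most $q$ atoms gives $F$ the same integral. In particular, the factors in Definition 3.1 may be taken to be vectors in $\mathbb R^{n^2+2n}$.

**Centered form.** Let $z^\ell(x)$ be the output of layer $\ell$ at $x$ minus its output at $0$, with $z^0(x)=x$. Then
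$$
z^\ell=\psi_\ell(W_\ell z^{\ell-1}),\qquad f(x)-f(0)=W_{L+1}z^L,\qquad\|z^\ell(x)\|\le\|x\|. \tag{2}
$$
Each coordinate of $\psi_\ell$ has the form $t\mapsto\sigma(t+\beta)-\sigma(\beta)$. It is 1-Lipschitz and vanishes at $0$.

### A.2 Information-Theoretic Lower Bound

*Proof of Theorem 2.3.* Suppose that $p$ nonzero weights always suffice. We may assume $p\le2nd$. Consider the networks with at most $p$ nonzero weights that take both signs on the ball of radius $n$.

**Covering the class.** Neurons without incoming weights are constant and can be absorbed into biases. This leaves at most $p$ neurons, so there are $e^{O(p\log(nd))}$ connectivity patterns. On the ball, clipping each $\beta$ in (2) to $[-n,n]$ does not change $f$. Also, $|f(0)|\le n$.

Take two normalized networks with the same pattern whose weights, offsets $\beta$ and values $f(0)$ differ entrywise by at most $\xi$. Telescoping over layers shows that they differ by at most $(n+3)p\xi$ on the ball. Choose one network from each nonempty parameter cell of side $\xi=\rho/(2(n+3)p)$. This gives a uniform $\rho/2$-cover $\mathcal N$ by 1-Lipschitz functions, with $\log|\mathcal N|\le Cp\log(nd)$.

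**Counting labels.** Place $n$ points on a line at spacing $2$. Their $2^n-2$ nonconstant labelings need distinct elements of $\mathcal N$. Hence $p\ge cn/\log(nd)$, which proves the theorem when $d\le C\log n$.

**Isoperimetry.** Otherwise, draw the $x_i$ independently from the sphere of radius $2$, with alternating labels. They are separated with probability at least $\frac12$. Fix $g\in\mathcal N$. If its median is nonpositive, use the positive examples, and otherwise use the negative ones. Concentration gives
$$
\Pr\big(y_ig(x_i)\ge\rho/2\text{ for all }i\big)\le e^{-c\rho^2d\lfloor n/2\rfloor}.
$$
A union bound over $\mathcal N$ yields $p\ge c\rho^2nd/\log(nd)$. Combining the two bounds proves the theorem. ∎

### A.3 Amplification

**Lemma A.1 (Weak recall).** Let $u_i$ be as in Theorem 3.2. There is $\theta_0\in(0,1]$ with $\theta_0\ge c\,(s/(\Delta\log2n))^C$ such that, for any vectors $w_i$ of norm at most one, a normalized network of depth two maps $u_i$ to $\theta_0w_i$. Its width is polynomial in $n$ and the dimension of the $w_i$.

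*Proof.* We may assume that the $u_i$ lie in $\mathbb R^n$.

**A well-conditioned kernel.** Put $\tilde u_i=(u_i,\Delta)$, and let $\Gamma_{ij}$ be the cosine of the angle between $\tilde u_i$ and $\tilde u_j$. For $i\ne j$, these vectors span a parallelogram of area at least $\Delta s$. Therefore $\Gamma_{ij}^2\le1-s^2/(4\Delta^2)$. For standard Gaussian $g$,
$$
G_{ij}:=\mathbb E\,\sigma(\langle g,\tilde u_i\rangle)\sigma(\langle g,\tilde u_j\rangle)=\|\tilde u_i\|\|\tilde u_j\|\,\kappa(\Gamma_{ij}),
\qquad
\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}.
$$
We have $\kappa(0),\kappa'(0)>0$ and $\kappa''(t)=1/(2\pi\sqrt{1-t^2})$. So the Taylor coefficients of $\kappa$ are nonnegative, and the coefficient of $t^{2r}$ is at least $cr^{-5/2}$.

Take $r=\lceil4\Delta^2s^{-2}\log2n\rceil$. The entrywise power $\Gamma^{\circ2r}$ has off-diagonal entries at most $1/(2n)$, so $\Gamma^{\circ2r}\succeq I/2$. The other entrywise powers are positive semidefinite. Hence $G\succeq\tau^2I$ with $\tau^2=cr^{-5/2}\le1$.

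**Whitening.** By Richter's theorem, there are $O(n^2)$ vectors $g_a$ and positive weights $\pi_a$ that reproduce both $G$ and $\mathbb Egg^\top=I$. The layer $u\mapsto(\sqrt{\pi_a}\,\sigma(\langle g_a,\tilde u\rangle))_a$ is then normalized. Let $\Phi$ have its outputs on the data as rows, so that $\Phi\Phi^\top=G$. The matrix $\tau G^{-1}\Phi$ has norm at most one and sends the $i$th output to $\tau e_i$.

**Readout.** Let $N\in(n,2n]$ be a power of two. Let $H$ consist of $n$ nonconstant columns of the orthogonal $N\times N$ Walsh–Hadamard matrix. Then $\mathbf 1^\top\sigma(aHe_i)=a\sqrt N/2$ for $a\ge0$.

For each output coordinate $l$ and each sign, create a block of neurons with weight matrix $H\operatorname{diag}_i((\pm w_{il})_+)$. The stacked matrix $M$ satisfies $M^\top M=\operatorname{diag}_i(\|w_i\|^2)\preceq I$. Let output $l$ be the sum over its positive block minus the sum over its negative block, divided by $\sqrt{2N}$. These output rows are orthonormal, and the result is $\tau w_i/(2\sqrt2)$. ∎

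**Lemma A.2 (Repeated subtraction).** Suppose $R=D(z)-D(v)=AB^\top+BA^\top$ with $A,B\ge0$. For $\theta\in(0,1]$, a normalized network of depth $T=\lceil2\theta^{-4}\rceil$ maps $(z_i,\theta A_i,\theta B_i)$ to $v_i$.

*Proof.* Since $R_{ii}=0$, the vectors $A_i$ and $B_i$ have disjoint supports. Put $p=\theta/2$ and $q=1/(\theta T)$. Then
$$
2pq=1/T,\qquad 2p^2\le\theta^2,\qquad(T+1)q^2\le\theta^2 .
$$
We show by induction that after $j$ layers the squared distances can be made equal to
$$
D_j=\Big(1-\frac jT\Big)D(z)+\frac jTD(v)+\theta^2D(A)+(\theta^2-jq^2)D(B).
$$
This holds for $j=0$. For $j<T$, the coefficients of $D(A)$ and $D(B)$ are at least $2p^2$ and $2q^2$. Moreover,
$$
2p^2D(A)+2q^2D(B)=D(pA-qB)+D(pA+qB).
$$
So the current configuration is congruent to one that has $pA-qB$ as a block of coordinates. Apply the ReLU to this block and pass the others unchanged. By (1), the squared distances decrease by $q^2D(B)+R/T$, which gives $D_{j+1}$.

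A configuration with squared distances $D_T$ is congruent to one that has $v$ as a block. We output that block. ∎

*Proof of Theorem 3.2.* Let $M=1+\|R\|_+$. Balance a factorization of $R$ so that both factors have squared row norms at most $M$. Since $R$ is symmetric, dividing both factors by $\sqrt2$ gives
$$
R=AB^\top+BA^\top,\qquad\|A_i\|^2+\|B_i\|^2\le M .
$$
We may take $A$ and $B$ to have $O(n^2)$ columns.

Apply Lemma A.1 to $w_i=(A_i,B_i)/\sqrt M$, in parallel with the identity. This maps $u_i$ to $(u_i/\sqrt2,\theta A_i,\theta B_i)$ with $\theta=\theta_0/\sqrt{2M}$. Lemma A.2 finishes in $\lceil8M^2\theta_0^{-4}\rceil$ more layers. ∎

### A.4 Folding the Data into a Cube

Both upper bounds begin by reducing the diameter of the data.

**Lemma A.3 (Absolute value).** For every integer $T\ge2$, a normalized network of width two and depth $O(T)$ computes $t\mapsto\lambda_T|t|$ on any given bounded interval. Here $\lambda_T=\cos^T(\pi/2T)\ge1-2/T$.

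*Proof.* Embed the line as the horizontal axis of the plane. Suppose its two rays currently have angles $\alpha$ and $\pi-\alpha$, and let $\alpha'=\alpha+\pi/2T\le\pi/2$. Project onto the halfplane of angles $[\alpha',\alpha'+\pi]$, and then onto its mirror image in the vertical axis.

Each projection turns one ray by $\pi/2T$, scales it by $\cos(\pi/2T)$, and fixes the other ray. After $T$ rounds both rays are vertical. ∎

**Lemma A.4 (Folding).** Let $0<\varepsilon\le\frac12$, let $\Delta\ge2$, and let $x_1,\dots,x_n\in\mathbb R^d$ have norm at most $\Delta$. Let $k\ge C\varepsilon^{-3}\log n$ and $q=\max(d,k)$. Then a normalized network maps the $x_i$ to points $u_i\in[0,C\varepsilon^{-3/2}/\sqrt k]^k$ with
$$
\|u_i-u_j\|\ge(1-\varepsilon)\min\big\{\sqrt{k/q}\,\|x_i-x_j\|,\ 2\big\}.
$$
It has width $2k$, depth $L=O(\varepsilon^{-1}\log^2(k\Delta))$, and $kd+O(kL)$ nonzero weights.

*Proof.* Let $\eta=c\varepsilon$. Let $U$ be the upper left $k\times d$ block of a Haar-random orthogonal $q\times q$ matrix. Fix two distinct points, and put
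$$
w=U(x_i-x_j),\qquad r=\min\{\sqrt{k/q}\,\|x_i-x_j\|,2\},\qquad\tau=r/\sqrt{\eta k}.
$$

**Random projection.** For some $\vartheta$ uniform on $\mathbb S^{q-1}$,
$$
\sum_{l\le k}\min(w_l^2,\tau^2)\ge r^2F(\vartheta)^2,\qquad F(\vartheta)^2:=\frac1k\sum_{l\le k}\min(q\vartheta_l^2,1/\eta).
$$
Since $\min(a,1/\eta)\ge a-\eta a^2$ and $\mathbb E(q\vartheta_l^2)^2\le3$, we have $\mathbb EF^2\ge1-3\eta$. The function $F$ is $\sqrt{q/k}$-Lipschitz, so its variance is $O(1/k)$. By concentration, $F^2\ge1-C\eta$ except with probability $2e^{-c\eta^2k}$.

**Random triangle waves.** Let $\operatorname{tri}(t)=\operatorname{dist}(t,2\mathbb Z)$ and $\omega=\eta^{3/2}\sqrt k$, so that $\omega\tau\le2\eta$. Apply to coordinate $l$ the map
$$
h_l(t)=\operatorname{tri}(\omega_lt+\phi_l)/\omega_l ,
$$
where $\omega_l\in[\omega,2\omega]$ and $\phi_l\in[0,2]$ are independent and uniform. Its range lies in $[0,1/\omega]$. If $|t-t'|=a$, then
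$$
\omega_l|h_l(t)-h_l(t')|=\min\{\operatorname{tri}(\omega_la),\ 2e\}.
$$
Here $e$ is the distance to $\mathbb Z$ from the midpoint of the shorter arc between the two phases in $\mathbb R/2\mathbb Z$. It is uniform on $[0,\frac12]$.

So $|h_l(t)-h_l(t')|<\min(a,\tau)$ requires one of two events.

- The first is $2e<2\omega\tau$. It has probability at most $2\omega\tau$.
- The second is that $\omega_la>1$ and $\operatorname{tri}(\omega_la)<2\omega\tau$. If this is possible, then $\omega_la$ is uniform on an interval of length more than $\frac12$. So it has probability $O(\omega\tau)$.

Given $U$, the folded squared distance is therefore at least $\sum_lI_l\min(w_l^2,\tau^2)$, where the $I_l$ are independent indicators with mean at least $1-C\eta$. Each summand is at most $r^2/(\eta k)$. When the projection step succeeds, a Chernoff bound shows that the sum is at least $(1-C\eta)r^2$ except with probability $e^{-c\eta^3k}$. A union bound over pairs fixes one choice of $U,\omega_l,\phi_l$ that works for all of them.

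**Implementation.** All phases lie in $[-2^J,2^J]$ for some $J=O(\log(k\Delta))$. On this interval, $\operatorname{tri}$ is obtained by applying in order the maps
$$
|t|,\quad|t-2^{J-1}|,\quad\dots,\quad|t-2|,\quad1-|t-1| .
$$
Thus $h_l$ is a composition of $J+1$ absolute values and isometries of the line. Use Lemma A.3 with $T=\lceil2(J+1)/\eta\rceil$, rescaling the shifts accordingly. This computes $\lambda_T^{J+1}h_l$ exactly, and $\lambda_T^{J+1}\ge1-\eta$. We process all $k$ coordinates in parallel. ∎

### A.5 Depth Lower Bound

By decreasing $c$, we may assume that $n$ is large. We may also assume that it is even, since a point can be repeated.

Let $b=\lceil24\log n\rceil$ and let $\mu$ be uniform on $\{\pm1\}^b$. Draw $\xi_1,\dots,\xi_n$ independently from $\mu$, and set
$$
x_i=2\xi_i/\sqrt b,\qquad y_i=(-1)^i .
$$
Write $\mathbb E_n$ for the sample average, $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $\chi_S(\xi)=\prod_{l\in S}\xi_l$. Let $\mathcal P$ be the span of the $\chi_S$ with $|S|\le r:=\lfloor\alpha b\rfloor$. We fix the constant $\alpha>0$ so that $N:=\dim\mathcal P\le(eb/r)^r\le n^{1/10}$. Put $\zeta=n^{-1/4}$.

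**Lemma A.5 (A typical sample).** With positive probability, the following all hold.

(a) $\|x_i-x_j\|\ge2$ for all $i\ne j$.

(b) For all $a\in\mathbb R^n$,
$$(\mathbb E_n[ay])^2+\sum_{|S|\le r}(\mathbb E_n[a\chi_S])^2\le(1+\zeta)\,\mathbb E_na^2 .$$

(c) If $\varphi(0)=\varphi'(0)=0$ and $\varphi'$ is $M$-Lipschitz, then for all $p\in\mathcal P$,
$$|\mathbb E_n\varphi(p)-\mathbb E_\mu\varphi(p)|\le M\zeta\|p\|_\mu^2 .$$

*Proof.* For (a), a given pair has Hamming distance below $b/4$ with probability at most $e^{-b/8}\le n^{-3}$.

For (b), let $G$ be the empirical Gram matrix of $y$ and the $\chi_S$. Then $\mathbb E\|G-I\|_F^2\le(N+1)^2/n=o(\zeta^2)$. The event $\|G\|\le1+\zeta$ implies (b).

For (c), rescale so that $M=\|p\|_\mu=1$. Then $|p|\le\sqrt N$ pointwise, and for $|t|\le\sqrt N$,
$$
\varphi(t)=\int_0^{\sqrt N}\big[\varphi''(s)(t-s)_++\varphi''(-s)(-t-s)_+\big]\,ds .
$$
Symmetrization and the Rademacher contraction inequality give
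$$
\mathbb E\sup_{\|p\|_\mu\le1,\ 0\le s\le\sqrt N}\big|(\mathbb E_n-\mathbb E_\mu)(p-s)_+\big|\le8\sqrt{N/n}.
$$
So the supremum of the discrepancy over all $\varphi$ and $p$ has expectation at most $16N/\sqrt n=o(\zeta)$.

By a union bound and Markov's inequality, each property fails with probability $o(1)$. ∎

Fix such a sample, and fix $\lambda\in(0,1)$. The noise operator $T_\lambda$ is defined by $T_\lambda\chi_S=\lambda^{|S|}\chi_S$. It averages a function over independent bit flips and preserves $\mu$. For $a\in\mathbb R^n$, define
$$
Ka=\sum_{|S|\le r}\lambda^{|S|}\,\mathbb E_n[a\chi_S]\,\chi_S\in\mathcal P,\qquad Q(a)=\mathbb E_na^2-\mathbb E_n[a\,Ka].
$$
The bilinear form $\mathbb E_n[a\,Ka']$ is symmetric and positive semidefinite. In particular, $Q(a)\le\mathbb E_na^2$.

**Lemma A.6 (Activations barely increase the potential).** Let $\beta=\lambda^r+\zeta$. For every $a\in\mathbb R^n$ and every 1-Lipschitz $\psi$ with $\psi(0)=0$,
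$$
Q(\psi(a))\le Q(a)+C\beta^{1/4}\,\mathbb E_na^2 .
$$

*Proof.* Rescaling $a$ and $\psi$, assume $\mathbb E_na^2=1$. Fix $\theta\in(0,1]$ and put $\tilde\psi=(1-\theta)\psi$. Since $Q$ is quadratic and $Q(\psi(a))\le1$,
$$
Q(\psi(a))\le Q(\tilde\psi(a))+2\theta. \tag{3}
$$

**Reduction to a rearrangement inequality.** The functions $U(t)=(t+\tilde\psi(t))/2$ and $V(t)=(t-\tilde\psi(t))/2$ vanish at $0$ and have slopes in $[\theta/2,1]$. With $u=U(a)$ and $v=V(a)$, we have $a=u+v$ and $\tilde\psi(a)=u-v$. Hence
$$
Q(\tilde\psi(a))-Q(a)=4\big(\mathbb E_n[u\,Kv]-\mathbb E_n[uv]\big). \tag{4}
$$
Define the conjugate convex functions
$$
\varphi(s)=\int_0^sV\circ U^{-1},\qquad\varphi^*(s)=\int_0^sU\circ V^{-1}.
$$
Both satisfy the hypothesis of Lemma A.5(c) with $M=2/\theta$. Young's inequality states that $st\le\varphi(s)+\varphi^*(t)$, with equality when $s=(\varphi^*)'(t)$. In particular, $u_iv_i=\varphi(u_i)+\varphi^*(v_i)$ for every $i$.

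**Passing to the cube.** Let $p=Kv$, and define the function $g=(\varphi^*)'(p)$ on the cube. Let $h$ be the orthogonal projection of $T_\lambda g$ onto $\mathcal P$. By Lemma A.5(b), $\|p\|_\mu^2\le2$. It follows that
$$
\|h\|_\mu^2\le\|g\|_\mu^2\le2M^2,\qquad\|h-T_\lambda g\|_\mu\le\lambda^r\|g\|_\mu .
$$
Expanding in the $\chi_S$ shows that $\mathbb E_\mu[gp]=\mathbb E_n[vh]$. Therefore
$$
\begin{aligned}
\mathbb E_n[up]&\le\mathbb E_n\varphi(u)+\mathbb E_n\varphi^*(p)\\
&\le\mathbb E_n\varphi(u)+\mathbb E_\mu\varphi^*(p)+2M\zeta\\
&=\mathbb E_n\varphi(u)+\mathbb E_n[vh]-\mathbb E_\mu\varphi(g)+2M\zeta\\
&\le\mathbb E_n[uv]+\mathbb E_n\varphi(h)-\mathbb E_\mu\varphi(g)+2M\zeta .
\end{aligned}
$$
The second line uses Lemma A.5(c). The other lines use Young's inequality and its equality case.

**Applying Jensen's inequality.** By Lemma A.5(c), $\mathbb E_n\varphi(h)\le\mathbb E_\mu\varphi(h)+2M^3\zeta$. By convexity,
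$$
\mathbb E_\mu\varphi(h)\le\mathbb E_\mu\varphi(T_\lambda g)+\|\varphi'(h)\|_\mu\,\|h-T_\lambda g\|_\mu\le\mathbb E_\mu\varphi(g)+2M^3\lambda^r .
$$
Thus $\mathbb E_n[u\,Kv]\le\mathbb E_n[uv]+4M^3\beta$. By (3) and (4),
$$
Q(\psi(a))\le Q(a)+2\theta+128\beta/\theta^3 .
$$
Choose $\theta=\min(1,\beta^{1/4})$, noting that $\beta\le2$. ∎

*Proof of Theorem 4.1.* If $\rho^2<16\zeta$, the claim is trivial for small $c$. Otherwise, set $\lambda=1-\rho^2/16$. For a vector-valued function $z$ on the sample, let $\Phi(z)$ be the sum of $Q$ over its coordinates. We follow $\Phi$ through the centered form (2), in which every representation has norm at most $2$.

**Input.** Keeping one nonnegative term gives $\mathbb E_n[\chi_{\{l\}}K\chi_{\{l\}}]\ge\lambda$. So $\Phi(z^0)\le4(1-\lambda)=\rho^2/4$.

**Activations.** Summing Lemma A.6 over the neurons of a layer shows that $\Phi$ increases by at most $C\beta^{1/4}$. This bound does not depend on the width.

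**Weight matrices.** If $\|W\|\le1$, choose $V$ with $W^\top W+V^\top V=I$. Since $Q$ is quadratic, $\Phi(Wz)=\Phi(z)-\Phi(Vz)$. Lemma A.6 with $\psi=0$ gives $\Phi(Vz)\ge-C\beta^{1/4}$.

**Output.** Let $a_i=f(x_i)-f(0)$. The labels are balanced, so $\mathbb E_n[ay]\ge\rho$. By Lemma A.5(b),
$$
Q(a)\ge\mathbb E_na^2-\sum_{|S|\le r}(\mathbb E_n[a\chi_S])^2\ge\rho^2-4\zeta\ge\tfrac34\rho^2 .
$$

Together these give $\rho^2/2\le C(2L+1)\beta^{1/4}$. Finally, $\beta\le e^{-\rho^2r/16}+n^{-1/4}\le2n^{-c\rho^2}$. ∎

**Reductions for Remark 4.3.** MaxMin (Anil et al., 2019) applies an absolute value to one coordinate of each rotated pair, and then rotates back.

A convex potential layer (Meunier et al., 2022) is $z\mapsto z-2W^\top\sigma(Wz+b)$ with $\|W\|\le1$. With $V$ as above, it equals $W^\top\psi(Wz)+V^\top Vz$, where $\psi(t)=t-2\sigma(t+b)$ is coordinatewise 1-Lipschitz.

A sandwich layer (Wang and Manchester, 2023) has the form $z\mapsto A^\top(Bz+\psi(Bz))$, with $AA^\top+BB^\top=I$ and $\psi$ coordinatewise 1-Lipschitz. Complete $[A\ B]$ to an orthogonal matrix by rows $[A'\ B']$. Then $A^\top B=-A'^\top B'$, so the layer equals $A^\top\psi(Bz)-A'^\top B'z$.

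In each case, the layer is an isometry, followed by coordinatewise 1-Lipschitz maps, followed by a linear contraction.

### A.6 Depth Upper Bound

In this subsection, products and functions of matrices are entrywise. The cost $\|\cdot\|_+$ is positively homogeneous. It is subadditive over sums and integrals, by concatenating balanced factorizations. It is submultiplicative, by taking tensor products.

**Lemma A.7 (Basic costs).**

(a) An $n\times n$ matrix with entries in $[0,h]$ has cost at most $h\sqrt n$.

(b) The matrices $\mathbf 1[y_i=y_j]$ and $\mathbf 1[y_i\ne y_j]$ have cost at most $1$.

(c) If the reals $a_i$ lie in an interval of length $\ell$, then $(a_i-a_j)^2$ has cost at most $\ell^2$.

(d) For $G=e^{-tD(u)}$ with $t>0$, we have $\|G\|_+\le1$ and $\|1-G\|_+\le4$.

*Proof.* For (a), use standard basis vectors and the columns of the matrix. For (b), use one-hot encodings of the labels.

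For (c), integrate over $s$ in the interval the inner product of $(\mathbf 1[a_i<s],\mathbf 1[a_i\ge s])$ with $(\mathbf 1[a_j\ge s],\mathbf 1[a_j<s])$. This factors $|a_i-a_j|$ at cost $\ell$. Now square.

For (d), $G$ is the Gram matrix of the functions $w\mapsto e^{-2t\|w-u_i\|^2}$, normalized in $L^2$. Next, put $\alpha_i=\sqrt{2t}\,\langle g,u_i\rangle$ for standard Gaussian $g$. Then
$$
1-G_{ij}=\tfrac12\,\mathbb E\big[(\cos\alpha_i-\cos\alpha_j)^2+(\sin\alpha_i-\sin\alpha_j)^2\big],
$$
and (c) applies with $\ell=2$. ∎

**Lemma A.8 (Factoring the slack).** Let $u_1,\dots,u_n\in[0,C/\sqrt k]^k$, with $\|u_i-u_j\|\ge1$ whenever $y_i\ne y_j$. Put $Y_{ij}=\mathbf 1[y_i\ne y_j]$. For $t\ge4$,
$$
\big\|tD(u)-\tfrac14Y\big\|_+\le C\big(t^2+n^{C/t}\big).
$$

*Proof.* Write $D=D(u)$ and $G=e^{-tD}$. By Lemma A.7(c), $\|D\|_+\le C$. Taylor's formula gives
$$
tD-1+G=\int_0^t(t-a)\,D^2e^{-aD}\,da ,
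$$
so this matrix has cost at most $Ct^2$.

Let $s=\lceil(4/t)\log4n\rceil$, and let $Z_{ij}$ be binomial with $s$ trials and success probability $1-G_{ij}$. Define
$$
P_{ij}=\mathbb E\big(Z_{ij}/s-\tfrac12\big)_+,\qquad E_{ij}=\mathbb E\big(\tfrac12-Z_{ij}/s\big)_+ .
$$
Then $P-E=\frac12-G$. Moreover,
$$
P=\sum_{l>s/2}\Big(\frac ls-\frac12\Big)\binom sl(1-G)^lG^{s-l}.
$$
By Lemma A.7(d), $\|P\|_+\le\sum_l\binom sl4^l=5^s\le Cn^{C/t}$.

If $y_i\ne y_j$, then $G_{ij}\le e^{-t}$, and so
$$
E_{ij}\le2^se^{-ts/2}\le e^{-ts/4}\le\frac1{4n}.
$$
Now use the identity
$$
tD-\tfrac14Y=(tD-1+G)+(1-G)(1-Y)+PY+\Big(\frac14-\frac1{4n}\Big)Y+\Big(\frac1{4n}-E\Big)Y .
$$
All five terms are nonnegative. Their costs are at most $Ct^2$, $4$, $5^s$, $1$ and $1$, respectively. ∎

*Proof of Theorem 4.4.* The lower bound is Theorem 4.1. For $\rho>1/23$, the network of Corollary 5.2 has depth $O_\varepsilon(n)$, and $n\le n^{529\rho^2}$. So assume $\rho\le1/23$. Increasing $\rho$ if necessary, we may also assume $\rho\ge c/\sqrt{\log2n}$.

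Project the data onto their span, so that $d\le n$. Apply Lemma A.4 with error $\frac12$ and $k=\max(d,\lceil C\log n\rceil)$. In depth $O(\log^2 2n)$, this produces points $u_i$ that satisfy the hypothesis of Lemma A.8.

Choose a maximal $\rho$-separated subset of the $u_i$. On it, set $v_i=2\rho y_i$ and $t=1/(128\rho^2)\ge4$. Then
$$
\tfrac12D(u)-D(v)=\frac1{2t}\Big(tD(u)-\tfrac14Y\Big).
$$
By Lemma A.8, this matrix has cost at most $(\log2n)^Cn^{C\rho^2}$ up to a constant. Theorem 3.2, with $s=\rho$ and $\Delta=O(1)$, maps each chosen $u_i$ to $2\rho y_i$ within the claimed depth.

Every other point lies within distance $\rho<1$ of a chosen point, which must have the same label. The network is 1-Lipschitz, so its margin there is at least $\rho$. ∎

### A.7 Interpolation and Optimal Size

**Lemma A.9 (One sweep).** Suppose $\langle z_j-z_i,w_i\rangle\ge2\max_l\|w_l\|^2$ for all $i\ne j$. Then $n$ halfspace projections send every $z_i$ to $z_i+w_i$.

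*Proof.* For $i=1,\dots,n$, skipping any $i$ with $w_i=0$, project onto
$$\{z:\langle z-z_i-w_i,w_i\rangle\ge0\}.$$
This sends $z_i$ to $z_i+w_i$. By hypothesis, the halfspace contains both $z_j$ and $z_j+w_j$ for every $j\ne i$. ∎

**Lemma A.10 (Moving onto a sphere).** Let $\|u_i\|\le R$ and $B>0$. Then $n$ halfspace projections send the points $(u_i,B)$ to points $u_i'$ with $\|u_i'\|=B$ and $\|u_i'-(u_i,B)\|\le R^2/(2B)$.

*Proof.* At step $i$, let $\nu$ be the unit vector in the current direction of point $i$, and project onto $\{z:\langle z,\nu\rangle\le B\}$. Any point that moves lands on a tangent plane of the sphere, so all norms stay at least $B$. Point $i$ lands on the sphere and never moves again.

A move of length $\ell$ decreases a point's squared norm by $2B\ell+\ell^2$. The total decrease is at most $R^2$, which bounds the total displacement. ∎

**Lemma A.11 (Moving between spheres).** Let $0<\eta\le\frac14$. Suppose $\|u_i\|=B$ for all $i$, and the $v_i$ have a common norm at most $B$. Suppose also that
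$$
\|u_i-u_j\|^2-\|v_i-v_j\|^2\ge2\kappa>0\qquad(i\ne j).
$$
Then $O\big(n\lceil B^2/(\eta\kappa)\rceil\big)$ halfspace projections send each $(u_i,0)$ to a point whose second block is $\lambda v_i$, for a common $\lambda\in[1-2\eta,1]$.

*Proof.* Follow the paths
$$
z_i(t)=e^{-\eta t}(u_i\cos t,\ v_i\sin t),\qquad0\le t\le\pi/2-\eta .
$$
At the endpoint, $\lambda=e^{-\eta(\pi/2-\eta)}\cos\eta\ge1-2\eta$.

Fix $i\ne j$. Since the norms are equal,
$$
a:=\langle u_i-u_j,u_i\rangle=\tfrac12\|u_i-u_j\|^2,\qquad b:=\langle v_i-v_j,v_i\rangle=\tfrac12\|v_i-v_j\|^2 .
$$
Thus $a-b\ge\kappa$ and $b\ge0$. Differentiating gives
$$
\langle z_j-z_i,\dot z_i\rangle=e^{-2\eta t}\big[(a-b)\sin t\cos t+\eta(a\cos^2t+b\sin^2t)\big]\ge\eta\kappa/5 .
$$
Here we used $\sin t\cos t+\eta\cos^2t\ge\eta/2$ on the interval, and $e^{-2\eta t}\ge e^{-\pi/4}$.

We have $\|z_i\|\le B$ and $\|\dot z_i\|,\|\ddot z_i\|\le2B$. So the increments $w_i=z_i(t+\tau)-z_i(t)$ satisfy $\|w_i\|\le2B\tau$ and
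$$
\langle z_j-z_i,w_i\rangle\ge\tau\eta\kappa/5-2B^2\tau^2 .
$$
For $\tau\le\eta\kappa/(50B^2)$, this is at least $8B^2\tau^2$. Lemma A.9 therefore performs each time step exactly. ∎

*Proof of Theorem 5.1.* Let $\eta=\varepsilon/9$.

**Folding.** Project onto the span of the data and apply Lemma A.4 with error $\eta$. The two linear maps merge into one $k\times d$ matrix. Our choice of $k$ ensures $\sqrt{k/q}\ge\rho$. We obtain points $u_i\in\mathbb R^k$ with
$$
\|u_i\|\le R:=C\eta^{-3/2},\qquad\|u_i-u_j\|\ge(1-\eta)\|y_i-y_j\| .
$$

**Moving onto spheres.** Let $I$ index a maximal $\eta$-separated subset of the $u_i$. Apply Lemma A.10 to this subset with $B=R^2/\eta^2$. For distinct $i,j\in I$,
$$
\|u_i'-u_j'\|\ge\|u_i-u_j\|-\eta^2\ge(1-\eta)\|u_i-u_j\|\ge\eta/2 .
$$
Define the targets
$$
v_i=(1-4\eta)\Big(y_i,\ \sqrt{\eta^{-2}-\|y_i\|^2}\Big).
$$
They have a common norm, which is at most $B$. The map in parentheses is $(1+\eta)$-Lipschitz on the unit ball. Since $(1-4\eta)(1+\eta)\le(1-\eta)^3$, we get
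$$
\|v_i-v_j\|\le(1-\eta)\|u_i'-u_j'\| .
$$

**Transport.** Lemma A.11 now applies with $\kappa=\eta^3/8$. It uses $O(nB^2\eta^{-4})=O(n\eta^{-14})$ projections in $\mathbb R^{k+m+2}$. We output the first $m$ coordinates of the second block.

For $i\in I$, the output is $\lambda(1-4\eta)y_i$, which is within $6\eta$ of $y_i$. Any other $u_j$ is within $\eta$ of some $u_i$ with $i\in I$. Their outputs differ by at most $\eta$, and $\|y_j-y_i\|\le2\eta$. The total error is at most $9\eta=\varepsilon$. The resource bounds follow from Lemma A.4 and fact 4 of Appendix A.1. ∎

*Proof of Corollary 5.2.* The lower bound is Theorem 2.3. For the upper bound, put $\rho'=\rho/(1-\varepsilon)\le1$. The points $x_i/\rho'$ and their labels satisfy the hypothesis of Theorem 5.1 with constant $\rho'$, with $m=1$, and with $\Delta=n^{3/2}$.

Let $\tilde f$ be the resulting network. Then $f(x)=\rho'\tilde f(x/\rho')$ is normalized and has margin at least $\rho'(1-\varepsilon)=\rho$. Its depth is $O_\varepsilon(n)$.

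We have $k=O_\varepsilon(\rho^2\min(d,n)+\log n)$. Since $\rho^2n\ge1$, the first matrix has $kd=O_\varepsilon(\rho^2nd\log n)$ entries. The remaining layers have
$$
O_\varepsilon(nk\log k)=O_\varepsilon\big((n+\rho^2nd)\log^2n\big)
$$
nonzero weights. ∎

## B Additional Related Work

**Associative memories.** Lemma A.1 uses a pseudo-inverse readout. This is a whitened kernel Hebbian memory in the sense of Garcia et al. (2026), who analyze the margins of such memories in MLPs. The eigenvalue bound through entrywise powers follows Bubeck et al. (2020).

**Hashing and extended formulations.** The exponent $\rho^2$ parallels the exponent of Euclidean locality-sensitive hashing (Andoni and Indyk, 2006), whose lower bound also uses noise stability (O'Donnell et al., 2014). Nonnegative factorization of slack matrices is due to Yannakakis (1991), and Chan et al. (2013) use low-degree tests against such factorizations. The passage between the sample and the cube in Lemma A.6 is in the spirit of dense model theorems (Reingold et al., 2008).

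**Folding and transport.** Computing triangle waves by repeated folding is standard (Telgarsky, 2016). Approximation of the absolute value by normalized ReLU networks appears in Murari et al. (2026) and arXiv:2612.49038, and we include Lemma A.3 for completeness. The path in Lemma A.11 is a damped form of the classical interpolation between two point configurations in a larger space (Alexander, 1985). Steering examples one at a time with ReLU units appears, without norm constraints, in Ruiz-Balet and Zuazua (2023).
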